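# A Short Convergence Proof for the Asynchronous Parallel Bundle Framework

Claude

*Autonomous unpublished manuscript*

Fischer and Helmberg proved that their asynchronous subspace bundle framework minimises a finite convex function with a nonempty bounded set of minimisers, provided the termination precision is zero and the processes satisfy certain descent and reduction conditions. A short proof of this theorem is given. Once the descent steps have ceased, each state of the shared data is traced back to the state from which it was computed. This turns the run into a forest with bounded branching in which the predicted decrease contracts along every edge, so counting vertices shows that it tends to zero. One inequality then gives convergence of the function values and optimality of all cluster points.

**Keywords:** bundle methods, asynchronous iterations, convex optimisation
**MSC 2010:** 90C25; 65Y05, 65K05

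## 1 Introduction

For a finite index set $M$ and a convex, possibly nonsmooth function $f\colon\mathbb R^M\to\mathbb R$, the task is to

$$\text{minimise}\quad f(y)\quad\text{over}\quad y\in\mathbb R^M. \tag{P}$$

A proximal bundle method with fixed weight $u>0$ stores a *centre* $\hat y$ and an *aggregate* $\bar w=(\bar l,\bar g)$, which describes an affine minorant $\hat f_{\bar w}(y)=\bar l+\langle\bar g,y\rangle\le f(y)$. The quality of this pair is measured by the *predicted decrease*

$$\Delta(\bar w,\hat y):=\big(f(\hat y)-\hat f_{\bar w}(\hat y)\big)+\tfrac1u\|\bar g\|^2, \tag{1}$$

a sum of two nonnegative terms.

In the framework of Fischer and Helmberg [5], several processes share one centre and one aggregate. Each process reads them, works on a subset of the coordinates and writes back its result, without waiting for the others. Theorem 12 of [5] is the convergence theorem of this framework. It assumes that the set of minimisers is nonempty and bounded, that the termination precision is zero, and that the updates satisfy the conditions recalled in Assumption 2 below. It asserts that a finite run ends in a minimiser, and that in an infinite run the centres have cluster points, all of which are minimisers.

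The main obstacle is that a slow process may overwrite a good aggregate by one computed from old data. The predicted decrease therefore need not be monotone, even when the centre no longer moves. In [5, Lemma 9] this is handled by introducing a maximum over all running processes and a time by which certain processes have finished, and by proving three linked estimates for them.

Our proof needs neither object. We compare each state only with the state from which it was computed, and observe that a state has few direct descendants. We then pass to function values, which treats finite runs and both kinds of infinite runs together and avoids matching subsequences to cluster points.

Section 2 describes the execution model. Section 3 states the conditions on the processes and contains the complete proof. Sections 4–6 of [5] verify these conditions for three choices of subproblems. Those applications play no part in the proof of the theorem and are not repeated here.

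**Literature review.** The algorithm and the theorem are due to Fischer and Helmberg [5], who build on their method for Lagrangian relaxation [4]. All numbering and comparisons refer to the preprint of [5]; the journal version was not consulted. Later asynchronous bundle methods, e.g. [2, 6], are different algorithms with their own analyses, and we know of no other proof of the present theorem.

It is classical that contractions survive unbounded delays as long as old information eventually disappears. See [1, Chapter 6], and [3, Lemma 3.2] for a scalar version. Lemma 3 below is an instance of this principle, proved by a direct count. For stochastic gradient methods, a bound on the number of workers replaces a bound on the delays in [8], and runs are represented by trees in [10]. The inequality (5) is the usual optimality estimate for bundle methods, see [7], and the treatment of descent steps is the standard one, also used in [5]. Our contribution is the shorter route through the proof. The only outside facts we use are the continuity of finite convex functions and a textbook property of their level sets.

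## 2 The Parallel Model

Access to the shared data is exclusive, so its successive states can be numbered $\sigma=0,1,2,\dots$. The set $\Sigma$ of indexes that occur is either $\mathbb N_0$ or a finite initial segment of it. State $\sigma$ consists of a centre $\hat y^{\langle\sigma\rangle}$, an aggregate $\bar w^{\langle\sigma\rangle}$, dependency information $S^{\langle\sigma\rangle}$ and a set $B^{\langle\sigma\rangle}\subseteq M$ of blocked coordinates, with $B^{\langle0\rangle}=\emptyset$. We abbreviate

$$f^{\langle\sigma\rangle}:=f(\hat y^{\langle\sigma\rangle}),\qquad \Delta^{\langle\sigma\rangle}:=\Delta(\bar w^{\langle\sigma\rangle},\hat y^{\langle\sigma\rangle}).$$

*Step* $\sigma$ leads from state $\sigma$ to state $\sigma+1$. It is carried out by exactly one process $\pi$ and is of one of two kinds.

**1. Selection.** At step $\underline\pi$ the process reads the shared data, chooses coordinates $J^{(\pi)}\subseteq M$ and adds them to the blocked set. Nothing else changes, so $f^{\langle\underline\pi+1\rangle}=f^{\langle\underline\pi\rangle}$ and $\Delta^{\langle\underline\pi+1\rangle}=\Delta^{\langle\underline\pi\rangle}$. A failed attempt at selection changes nothing and does not count as a step.

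**2. Update.** At step $\bar\pi>\underline\pi$, having worked on its subproblem, the process writes a centre, an aggregate and dependency information. It removes $J^{(\pi)}$ from the blocked set and ends. If this step never takes place, we put $\bar\pi=\infty$.

A process is *running* at $\sigma$ if $\underline\pi<\sigma\le\bar\pi$. At most $N$ processes are running at any index, where $N\ge1$ is fixed. Given a precision $\varepsilon\ge0$, the condition

$$\Delta^{\langle\sigma\rangle}\le\varepsilon\big(|f^{\langle\sigma\rangle}|+1\big) \tag{Stop}$$

is tested at $\sigma=0$ and after each update, and the algorithm terminates as soon as it holds. Until then, as in [5], each running process reaches its update in finite time, and a selection is attempted whenever no process is running.

## 3 The Bundle Framework and its Convergence

### 3.1 Subspace Selection

The selection rule of [5] involves two maps $F_d(S,J),F_D(S,J)\subseteq M$, which describe weak and strong dependencies of a set $J\subseteq M$, and a subspace progress $\Delta(S,J,\bar w,\hat y)$. Of the properties imposed on them in [5] we need only

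$$F_d(S,\emptyset)=\emptyset,\qquad j\in F_D(S,\{j\}),\qquad \Delta(S,M,\bar w,\hat y)=\Delta(\bar w,\hat y). \tag{2}$$

For the current data $(\hat y,\bar w,S,B)$ and a fixed $\tau_1\in(0,1)$, the rule looks for a set $J$ with

$$\Delta(S,J,\bar w,\hat y)\ge\tau_1\Delta(\bar w,\hat y). \tag{Sel}$$

It starts from $J=\emptyset$ and $X=M\setminus F_d(S,B)$. While (Sel) fails and $X\ne\emptyset$, it picks $j\in X$ with the largest $\Delta(S,\{j\},\bar w,\hat y)$ and puts $Y=F_D(S,\{j\})$. If $F_d(S,Y)\cap B=\emptyset=F_d(S,B)\cap Y$, then $Y$ is added to $J$ and deleted from $X$. Otherwise only $j$ is deleted from $X$. The attempt succeeds if the final $J$ satisfies (Sel).

The rule matters for convergence only because it excludes deadlock.

**Observation 1.** *If $\Sigma$ is finite, then (Stop) holds at $n=\max\Sigma$.*

**Proof.** Suppose not, so the algorithm has not terminated. No process is running at $n$, since an update would then produce state $n+1$. Every process unblocks what it has blocked, so $B^{\langle n\rangle}=\emptyset$, and a selection is attempted. By (2) it starts with $X=M$ and accepts every $Y$. Hence $J$ grows until (Sel) holds, which happens for $J=M$ at the latest. This also produces state $n+1$, a contradiction. □

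### 3.2 Subspace Update

The subproblems enter the analysis only through the following conditions.

**Assumption 2.**

*(i) Each process with $\bar\pi<\infty$ satisfies $f^{\langle\bar\pi+1\rangle}\le f^{\langle\bar\pi\rangle}$.*

*(ii) There are $\tau_2,\tau_3\in(0,1)$ for which one of the following holds. Either infinitely many processes with $\bar\pi<\infty$ satisfy*

$$f^{\langle\underline\pi\rangle}-f^{\langle\bar\pi+1\rangle}\ge\tau_2\Delta^{\langle\underline\pi\rangle}, \tag{Upd1}$$

*or there is a $\sigma_1\in\Sigma$ such that all processes with $\sigma_1\le\bar\pi<\infty$ satisfy*

$$\Delta^{\langle\bar\pi+1\rangle}\le\tau_3\Delta^{\langle\underline\pi\rangle}. \tag{Upd2}$$

This is Assumption 4 of [5] with two requirements omitted: that the dependency information only grows, and that the centre is constant in the second alternative. Every run covered by [5, Theorem 12] is therefore covered here.

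### 3.3 Convergence Analysis

The next lemma contains everything we need to know about delays.

**Lemma 3.** *If $\Sigma=\mathbb N_0$ and the second alternative of Assumption 2(ii) holds, then $\Delta^{\langle\sigma\rangle}\to0$.*

**Proof.** Put $s:=\sigma_1+N$ and let $\sigma>s$. The steps $\sigma-N-1,\dots,\sigma-1$ cannot all be selections, for then $N+1$ processes would be running at $\sigma$. Let $\pi$ be the process performing the last update among them, and call $p(\sigma):=\underline\pi<\sigma$ the *parent* of $\sigma$. Since $\bar\pi\ge\sigma_1$ and selections do not change the predicted decrease,

$$\Delta^{\langle\sigma\rangle}=\Delta^{\langle\bar\pi+1\rangle}\le\tau_3\Delta^{\langle p(\sigma)\rangle}. \tag{3}$$

The parent determines $\pi$, and $\bar\pi<\sigma\le\bar\pi+N+1$. So each index has at most $N+1$ children.

Thus $\mathbb N_0$ is a forest with roots $0,\dots,s$. If $d(\sigma)$ denotes the depth of $\sigma$ in this forest, (3) gives

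$$\Delta^{\langle\sigma\rangle}\le\tau_3^{\,d(\sigma)}\max_{0\le i\le s}\Delta^{\langle i\rangle}. \tag{4}$$

At most $(s+1)(N+1)^k$ indexes have depth $k$. Hence $d(\sigma)\to\infty$, and the claim follows. □

**Theorem 4.** *(Theorem 12 in [5]) Let Assumption 2 hold, let $\varepsilon=0$, and let $\operatorname{Arg\,min}f$ be nonempty and bounded. If $\Sigma$ is finite, the last centre solves (P). If $\Sigma$ is infinite, then $f^{\langle\sigma\rangle}\to\min f$, the centres have a cluster point, and all their cluster points solve (P).*

**Proof.** Fix a minimiser $y^*$ and write $f^*=f(y^*)$. By Assumption 2(i) the values $f^{\langle\sigma\rangle}\ge f^*$ are non-increasing.

First, $\inf_{\sigma\in\Sigma}\Delta^{\langle\sigma\rangle}=0$. For finite $\Sigma$ this is Observation 1. If infinitely many processes satisfy (Upd1), then $\underline\pi$ and $\bar\pi$ tend to infinity along them. The left side of (Upd1) then tends to zero because $(f^{\langle\sigma\rangle})$ converges, and so does $\Delta^{\langle\underline\pi\rangle}$. The remaining case is Lemma 3.

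A finite convex function with one nonempty bounded level set has only bounded level sets [9, Corollary 8.7.1]. So there is a $D$ with $\|\hat y^{\langle\sigma\rangle}-y^*\|\le D$ for all $\sigma\in\Sigma$. Let $\hat y$ and $\bar w=(\bar l,\bar g)$ be the centre and aggregate at $\sigma$. From $f^*\ge\hat f_{\bar w}(y^*)$ and (1) we obtain

$$f^{\langle\sigma\rangle}-f^*\le f(\hat y)-\hat f_{\bar w}(\hat y)+\langle\bar g,\hat y-y^*\rangle\le\Delta^{\langle\sigma\rangle}+D\sqrt{u\,\Delta^{\langle\sigma\rangle}}. \tag{5}$$

Therefore $\inf_{\sigma\in\Sigma}f^{\langle\sigma\rangle}=f^*$. By monotonicity, $f^*$ is the last value if $\Sigma$ is finite and the limit otherwise. In the latter case the bounded sequence of centres has a cluster point, and by continuity $f$ equals $f^*$ at each cluster point. □

**Remark 5.** The statement in [5] leaves $\varepsilon=0$ implicit; it is a hypothesis of Corollary 11 there, on which the proof rests. If instead $\varepsilon>0$ and the other hypotheses of Theorem 4 hold, the run is finite. Indeed, the argument above gives $\inf\Delta^{\langle\sigma\rangle}=0$ for any infinite run, so (Stop) would be met. The error of the final centre is then bounded by (5) and (Stop).

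**Remark 6.** Lemma 3 uses neither a bound on the delays nor the fact that every process finishes. It is also quantitative. With $C$ the maximum in (4), the inequality $\Delta^{\langle\sigma\rangle}>\tau_3^kC$ forces $d(\sigma)<k$. It therefore holds for at most $(\sigma_1+N+1)(N+1)^k$ indexes, in whatever order the processes return.
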